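# Test Signals as Calibration: Exact Thresholds for Physical-Support Resolution near a Dictionary Collision

Claude

*Autonomous unpublished manuscript*

## Abstract

When a block of dictionary atoms lies within distance $s$ of one ray, latent sparse training mixtures say little about its orientation. Peng showed that the physical atoms active in one test signal cannot, in the worst case, be resolved until the training size satisfies $Ns^6\gg1$, however often the signal is measured.

We ask how many *different* unlabelled test signals remove this requirement. For $r$-sparse signals with generic coefficients in a block of more than $3r$ atoms, the answer depends on $r$ alone. With fewer than $\lceil5r/3\rceil-1$ signals, the sixth-order requirement remains. With exactly that many, suitably chosen, it drops to $Ns^4\gg1$. It stays there until $3r$ signals are available, at which point no training is needed. There are three exceptions, each by one signal: the first threshold is $2$ for $r=2$ and $7$ for $r=5$, and the second is $5$ for $r=2$.

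We prove matching resolution bounds in all three regimes. One honest confidence set attains them without being told the supports or coefficients.

## 1. Introduction

A sparse support has physical meaning only to the extent that its atoms have been located. Peng (2026a) quantified this for a block of $q$ coherent atoms at scale $s$, learned from $N$ latent mixtures, followed by $T$ measurements of one $r$-sparse test signal. Once $Ts^2$ is large, the minimax diameter of an honest confidence set for the active rays has order

$$\rho_0=s\wedge\frac1{\sqrt N\,s^2}.$$

The bottleneck is rotation of the block, which carries training information $Ns^6$. The shape of the block carries information $Ns^4$ and is learned sooner.

Suppose that $M$ different sparse signals are each measured $T$ times, and that we still want only the active rays of the first. Every signal lies on a face of the unknown simplex of atoms, so every signal constrains the dictionary. Locating the whole block this way takes order $q$ signals. Locating $r$ of its rays may take far fewer. We determine exactly how many.

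Define

$$M_1(r)=\left\lceil\frac{5r}3\right\rceil-1-\mathbb 1\{r\in\{2,5\}\},\qquad M_2(r)=3r-\mathbb 1\{r=2\},$$

$$\rho_1=\rho_0\wedge\left(\frac1{\sqrt N\,s}+\frac1{\sqrt T}\right),\qquad \rho_2=\rho_0\wedge\frac1{\sqrt T}.$$

For $q>3r$, the best resolution available with generic coefficients is as follows.

| Signals, including the target | Resolution | Training needed for resolution $o(s)$ |
|---|---|---|
| $M<M_1(r)$ | $\rho_0$ | $Ns^6\to\infty$ |
| $M_1(r)\le M<M_2(r)$ | $\rho_1$ | $Ns^4\to\infty$ |
| $M\ge M_2(r)$ | $\rho_2$ | none |

**Contributions.**

**C1.** We prove the lower bounds for every choice of supports and almost every choice of coefficients.

**C2.** We give explicit supports that meet both thresholds. The upper bounds hold for all $N$ on an open set of coefficients. They hold for almost all coefficients once $Ns^6$ exceeds a constant.

**C3.** With $4r$ signals, we obtain $\rho_2$ for almost all coefficients and all $N$.

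**C4.** We show that a single signal does not improve on $\rho_0$, however unequal its coefficients. For $r\ge3$ and large $q$, neither do $q/3$ signals with random supports.

Section 2 gives the smallest example, and Section 3 reviews earlier work. Sections 4–6 contain the model, procedure and results. Section 7 explains the thresholds, and the appendix gives the proofs.

## 2. A tetrahedron thought experiment

Take $q=4$ and $r=2$, with the atoms at the vertices of a small regular tetrahedron. Suppose training has found its centre and shape but not its orientation. After normalization, a precisely measured test signal is a point on an edge.

One point does not locate the edge. Wherever it lies, we can spin the tetrahedron about the axis joining it to the centre.

A second point on the same edge determines the line containing that edge. The two active atoms are the intersections of this line with the circumscribed sphere. Their accuracy now depends on the estimate of shape, and the estimate of orientation plays no role.

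Five signals dispense with the sphere as well. Put the target on edge $12$, two signals on edge $13$, and two on edge $24$. The two pairs determine skew lines. Exactly one line through the target meets both, and it meets them at atoms $1$ and $2$.

For large $r$, the efficient designs are less direct. They use auxiliary atoms that are never themselves located.

## 3. Related work and problem boundary

### 3.1 Replication versus distinct signals

The experiment, the profiling method and the training bounds used here come from Peng (2026a). That paper and Peng (2026b) treat one test signal. They use a rotation that fixes an equal-coefficient signal, and show that unequal coefficients can help along a supplied one-dimensional orbit. Proposition 6.4 shows that this gain disappears when the orbit is not supplied. Peng (2026c) finds separation-dependent minimax rates from training data alone.

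### 3.2 The whole dictionary versus one support

Spielman, Wang and Wright (2012), Hillar and Sommer (2015), and Cohen and Gillis (2019) bound the number of sparse samples that identify an entire dictionary. Our $4r$ design uses the sparsest-row argument of the first of these papers.

The closest geometric work is that of Sitharam, Tarifi and Wang (2014), who treat dictionary learning as a rigidity problem. Their count for a square dictionary is $q(q-1)/(q-r)$, which exceeds $q$. Our configurations may remain flexible, provided that every flex fixes the $r$ target atoms.

### 3.3 Identification criteria versus exact minima

Zero restrictions are a classical way to remove rotational ambiguity; see Rubio-Ramírez, Waggoner and Zha (2010). Gillis and Rajkó (2023) give sufficient conditions for identifying some columns of a nonnegative factorization. Krone and Kubjas (2021) develop rigidity theory for nonnegative and completely positive factorizations, and use positivity to pass from local to global uniqueness. We use coefficient bounds for a similar purpose. The constant-rank step from infinitesimal to actual motions follows Asimow and Roth (1978).

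To our knowledge, the two exact minima and the resulting resolution rates are new.

## 4. Problem formulation and pointwise resolution

### 4.1 The training experiment

Fix $q\ge4$, $2\le r\le q-1$ and a unit vector $u\in\mathbb R^q$. The coherent atoms are

$$d_j=\sqrt{1-\|z_j\|^2}\,u+z_j,\qquad z_j\perp u.$$

Put $D=[d_1,\dots,d_q]$ and $Z=[z_1,\dots,z_q]$. For a supplied $s\le s_0$, with $s_0$ sufficiently small, the *shell* is defined by

$$\max_j\|z_j\|\le C_0s,\qquad \kappa_-s\|y\|\le\|Zy\|\le\kappa_+s\|y\|\quad(y\perp\mathbf 1).\tag{1}$$

This is Peng's shell with rescaled constants $\kappa_\pm$. All norms are Euclidean or Frobenius.

Training consists of $N$ independent observations $[D,d_{\rm a}]g+\mathcal N(0,\nu I)$, where $g$ has independent Bernoulli($p$)–Gaussian entries. The unit anchor $d_{\rm a}$ is within $O(s)$ of a fixed vector at angle $\pi/4$ to $u$. The unknown $p$ and $\nu$ lie in compact intervals of $(0,1/2)$ and $(0,\infty)$.

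We use the following facts, stated in terms of

$$\delta(D,D')=\sum_{k=1}^3\Big\|\sum_jz_j^{\otimes k}-\sum_j(z'_j)^{\otimes k}\Big\|.$$

**Lemma 4.1** (Peng 2026a, equations (S12.3), (4.2), (4.3), (3.9), (5.32) and (S8.14)). *Uniformly on the shell:*

1. *$\sigma_{\min}(D)\ge cs$.*
2. *For common $p,\nu,d_{\rm a}$, the Kullback–Leibler divergence of one training observation is at most $C\delta(D,D')^2$.*
3. *After relabelling the columns of $D'$, $\|D-D'\|\le C\delta(D,D')/s^2$.*
4. *At any fixed confidence level there is a training region $\widehat{\mathcal K}$ for $D$, any two members of which satisfy $\delta\le CN^{-1/2}$.*

### 4.2 Several test signals and one target

Fix $0<\beta_-<\beta_+$. Let $\mathcal X$ be the set of $q\times M$ arrays whose columns each have exactly $r$ nonzero entries, all in $[\beta_-,\beta_+]$. Column $x_k$ has support $S_k$, and $(S_1,\dots,S_M)$ is the *pattern* of $X$.

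An array is *interior* if its nonzero entries lie in $(\beta_-,\beta_+)$. It is *generic* if they are also algebraically independent over $\mathbb Q$. Almost every array with a given pattern is generic.

Independently of training, we observe $T$ copies of $DX$, each with independent $\mathcal N(0,\sigma^2)$ noise in every entry. Here $\sigma\in[\sigma_-,\sigma_+]\subset(0,\infty)$. Thus all test signals belong to the coherent block. Writing $S=S_1$, the target is

$$\vartheta(D,X)=\{[d_j]:j\in S\}.$$

The distance $d_{\rm pr}$ between two rays is the sine of their angle. Sets of rays carry the induced Hausdorff distance.

Fix $\alpha\in(0,1/3)$. A random set of targets is *honest* if it covers $\vartheta$ with probability at least $1-\alpha$ at every parameter. The resolution at a parameter $\xi$ is

$$\mathcal R(\xi)=\inf\big\{\rho:\ \mathbb P_\xi(\operatorname{diam}\widehat C\le\rho)\ge1-\alpha\ \text{ for some honest }\widehat C\big\}.$$

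A lower bound on $\mathcal R(\xi)$ therefore applies even to honest procedures tailored to $\xi$.

**Standing scope.** The true $D$ satisfies (1) with fixed, strictly tighter constants, and the true $X$ is interior. Constants may depend on $X$, $q$, $r$, $M$, $\alpha$ and the fixed model bounds. They do not depend on $N$, $T$, $s$ or $D$.

## 5. One honest profile for all test signals

Let $\bar Y$ be the average test array and put $\tau^2=\sigma_+^2\chi^2_{qM,1-\alpha/2}/T$. Take $\widehat{\mathcal K}$ at level $1-\alpha/2$ and report

$$\widehat C=\big\{\vartheta(D',X'):\ D'\in\widehat{\mathcal K},\ X'\in\mathcal X,\ \|\bar Y-D'X'\|\le\tau\big\}.\tag{2}$$

This is Peng's profile, with one dictionary required to explain all $M$ signals. His measurability argument and singleton convention for an empty profile apply unchanged.

The event

$$\mathcal E=\{D\in\widehat{\mathcal K},\ \|\bar Y-DX\|\le\tau\}$$

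has probability at least $1-\alpha$, and the truth is retained on it. Hence (2) is honest. It attains every upper bound below.

## 6. Main results

### 6.1 Too few signals leave the active rays free

Define

$$\mathcal G_2=\{B\in GL_q:\ B\mathbf 1=\mathbf 1,\ \mathbf 1^\top B=\mathbf 1^\top\},\qquad \mathcal G_1=\mathcal G_2\cap O(q).$$

Replacing $Z$ by $ZB^{-1}$ preserves the centre of the block when $B\in\mathcal G_2$. It also preserves the shape when $B\in\mathcal G_1$. The Lie algebra $\mathfrak g_2$ consists of the matrices with zero row and column sums, and $\mathfrak g_1$ consists of its skew-symmetric members.

Write $\mathbb R^J$ for the vectors supported in $J$. A *moving $\mathfrak g_\ell$-flex* of $X$ is a matrix $A\in\mathfrak g_\ell$ such that

$$Ax_k\in\mathbb R^{S_k}\ \text{ for all }k,\qquad Ae_i\ne0\ \text{ for some }i\in S.$$

**Theorem 6.1 (Unavoidable flexes).** *Let $q>3r$, $\ell\in\{1,2\}$ and $M<M_\ell(r)$. Every generic array has a moving $\mathfrak g_\ell$-flex.*

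### 6.2 Two thresholds, three resolutions

**Theorem 6.2 (Exact thresholds).** *Let $q>3r$, and assume that $Ts^2$ exceeds a sufficiently large constant.*

*(i) For every generic $X$, $c\rho_2\le\mathcal R\le C\rho_0$. Moreover,*

$$\mathcal R\ge c\rho_0\ \text{ if }M<M_1(r),\qquad \mathcal R\ge c\rho_1\ \text{ if }M<M_2(r).$$

*(ii) Let $\ell\in\{1,2\}$ and $M\ge M_\ell(r)$. There are a pattern and a nonempty open set of arrays with that pattern on which*

$$\mathcal R\le C\rho_\ell\qquad\text{for all }N.$$

*The same bound holds for every generic array with that pattern once $Ns^6$ exceeds a constant.*

*(iii) If $M\ge4r$, there is a pattern for which $\mathcal R\asymp\rho_2$ for every generic array and all $N$.*

**Corollary 6.3 (Training requirement).** *Let $q>3r$, $s\to0$ and $Ts^2\to\infty$. If $M<M_1(r)$, some generic array has $\mathcal R=o(s)$ exactly when $Ns^6\to\infty$. If $M_1(r)\le M<M_2(r)$, this happens exactly when $Ns^4\to\infty$. If $M\ge M_2(r)$, it happens for every sequence $N$.*

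**What this adds.** One more signal can reduce the training requirement by a factor $s^{-2}$ at the first threshold, and remove it at the second. The lower bounds hold even if the pattern is revealed, while the upper bounds are attained without knowing it.

### 6.3 Signals that do not help

**Proposition 6.4.** *Assume that $Ts^2$ exceeds a sufficiently large constant.*

*(i) If $M\le\min(r-1,q-3)$, then $\mathcal R\asymp\rho_0$ for every interior array. This includes $M=1$ for all $q\ge4$ and $2\le r\le q-1$.*

*(ii) Fix $r\ge3$ and draw $M\le q/3$ supports independently and uniformly. With probability tending to one as $q\to\infty$, every generic array with the drawn pattern has $\mathcal R\asymp\rho_0$.*

**What this adds.** Unequal coefficients alone do not reduce the cost of orientation. The gain in Theorem 6.2 comes from arranging how the supports overlap.

## 7. Why the thresholds arise

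### 7.1 The number $5r/3$

Suppose the shape is known. One can spend $r$ signals to locate the face spanned by $S$. Signals meeting $S$ in a single atom then fix its vertices one at a time, and the last two come free. This costs $2r-2$ signals.

It is cheaper to enlarge the face by $a$ auxiliary atoms. Locating it now takes $r+a$ signals, but each has $a$ zeros inside the enlarged face. These $a(r+a)$ zeros restrict its internal rotations and replace some of the single-atom signals.

If the total is $2r-\gamma$, the zeros can suffice only if

$$(\gamma-a)(\gamma-a-3)\le2a(r+3-3\gamma).\tag{3}$$

The largest saving occurs near $a=\gamma=r/3$. The left side of (3) can equal $-2$, which produces the exceptions $r=2$ and $r=5$.

### 7.2 The number $3r$

Without the shape, signals outside the located face impose no constraint on it. If the face has $r+a$ atoms and contains $r+a+d$ signals, a dimension count forces $ad\ge r(r-1)$. At least $3r-1$ signals are therefore needed. Equality is possible only for $r=2$, as in the skew-line construction of Section 2.

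## 8. Discussion

Distinct test signals can replace training data in a way that replicates of one signal cannot. The number needed is governed by the sparsity of the target and does not grow with the block.

**Scope.** The rates are for fixed dimension, and their constants depend on the coefficients. The open sets in Theorem 6.2(ii) may be small, and their construction uses the known bound $\beta_-$. We do not determine the least $M$ that achieves each improved rate for almost all coefficients at all training sizes. It lies between $M_\ell(r)$ and $4r$.

The proofs for $M_1$ need only $q\ge\lfloor7r/3\rfloor$. Smaller blocks may have different thresholds. We make no claim about computing (2) efficiently.

## Appendix A. Complete proofs

Write $\mathbb H_J=\mathbb R^J\cap\mathbf 1^\perp$.

### A.1 The face located by the signals

Columns whose nonzero entries are algebraically independent are linearly independent exactly when they can be matched to distinct rows in their supports (Edmonds 1967). Consider a *circuit*, meaning a minimal dependent set, of $m$ such columns. It has rank $m-1$, and by Hall's theorem its supports cover at most $m-1$ rows. Therefore

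$$\text{a circuit spans the coordinate subspace on the union of its supports.}\tag{4}$$

For generic $X$, this also applies to $[X,\mathbf 1,I]$. Indeed, rescaling its rows and last $q$ columns by independent transcendentals makes its nonzero entries algebraically independent.

Put $V=\operatorname{span}(X,\mathbf 1)$ and $F=\{i:e_i\in V\}$. Call $x_k$ *inside* if $S_k\subseteq F$, and *outside* otherwise.

**Lemma A.1.** *Let $X$ be generic and $M\le q-2$. The inside columns span $\mathbb R^F$. The outside columns together with $\mathbf 1$ are independent modulo $\mathbb R^F$.*

*Proof.* For $i\in F$, choose a circuit through $e_i$ among $e_i$, $\mathbf 1$ and the columns of $X$. By (4), a circuit containing $\mathbf 1$ has $q+1>M+2$ members, so this one omits $\mathbf 1$. Its columns from $X$ span a coordinate subspace containing $e_i$. They are therefore inside.

A dependence in the second statement would give a circuit among the outside columns, $\mathbf 1$ and $\{e_i:i\in F\}$. It must contain an outside column or $\mathbf 1$. Its span is a coordinate subspace of $V$, hence lies in $\mathbb R^F$. This is impossible, since $F\ne[q]$. ∎

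### A.2 Proof of Theorem 6.1

Here $M\le q-3$ when $\ell=1$, and $M\le q-2$ when $\ell=2$.

Suppose first that some $i\in S$ is not in $F$. Choose $w\perp V$ with $w_i\ne0$. For $\ell=2$, take $A=ww^\top$. For $\ell=1$, choose a nonzero $w'\perp V$ orthogonal to $w$ and take

$$A=w'w^\top-ww'^\top.\tag{5}$$

In each case $AX=0$ and $Ae_i\ne0$, so $A$ is a moving flex.

From now on, assume $S\subseteq F$ and write $n=|F|=r+a$. Suppose that no moving flex exists.

**The case $\ell=1$.** Put $\gamma=2r-M$. The inequality $M<M_1(r)$ gives $\gamma\ge3$ and $3\gamma\ge r+4$. The latter is strict when $r\in\{2,5\}$.

Choose $n$ inside columns. Let $Y\subseteq\mathbb H_F$ consist of the vectors orthogonal to the remaining $M-n$ columns. Then

$$\dim Y\ge n-1-(M-n)=2a+\gamma-1.$$

A skew-symmetric matrix with range in $Y$ annihilates $\mathbf 1$ and those remaining columns. For each chosen column, the requirement $Ax_k\in\mathbb R^{S_k}$ imposes $a$ linear conditions. The solutions form a space of dimension at least $\binom{2a+\gamma-1}2-na$.

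Every solution annihilates $\mathbb R^S$, so by skew-symmetry its range lies in $\mathbb H_{F\setminus S}$. For $a=0$ this is impossible, because $\binom{\gamma-1}2>0$. For $a\ge1$ it gives

$$\binom{2a+\gamma-1}2-a(r+a)\le\binom{a-1}2,$$

which rearranges to (3).

The left side of (3) is at least $-2$, with equality only if $\gamma-a\in\{1,2\}$. The right side is at most $-2a$. Hence $a=1$, $3\gamma=r+4$ and $\gamma\in\{2,3\}$. This forces $r\in\{2,5\}$, where $3\gamma>r+4$, a contradiction.

**The case $\ell=2$.** Let there be $n+d$ inside columns. Let $\mathcal A$ be the space of linear maps $A:\mathbb R^F\to\mathbb H_F$ with $Ax_k\in\mathbb H_{S_k}$ for each inside column. Counting conditions gives

$$\dim\mathcal A\ge n(n-1)-(n+d)a=a(r-1)+r(r-1)-ad.\tag{6}$$

By Lemma A.1, every such map extends to an element of $\mathfrak g_2$ that annihilates the outside columns. Every $A\in\mathcal A$ must therefore vanish on $\mathbb R^S$.

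Choose $a$ inside columns forming a basis of $\mathbb R^F/\mathbb R^S$, and call them *basic*. Evaluation on them injects $\mathcal A$ into $\bigoplus_{k\text{ basic}}\mathbb H_{S_k}$, which has dimension $a(r-1)$. By (6),

$$ad\ge r(r-1),\qquad a+d\le M-r.$$

For $r=2$ we have $a+d\le2$, a contradiction. For $r\ge3$ we have $a+d\le2r-1$. Then $\{a,d\}=\{r-1,r\}$, and evaluation is bijective. It remains to exclude this case.

Let $f_k$ be the coordinate functional of a basic column $x_k$ modulo $\mathbb R^S$. Bijectivity shows that $x\mapsto f_k(x)y$ belongs to $\mathcal A$ for every $y\in\mathbb H_{S_k}$. If an inside column has $f_k(x_l)\ne0$, then $\mathbb H_{S_k}\subseteq\mathbb H_{S_l}$, so $S_k=S_l$. Each nonbasic inside column thus has the form

$$x_l=v_l+(\text{a combination of basic columns with support }S_l),\qquad v_l\in\mathbb R^{S\cap S_l}.$$

Let $\mathcal J$ be the set of supports other than $S$ among the nonbasic inside columns. If $S_l=J\in\mathcal J$, the displayed relation is a dependence among generic vectors of $\mathbb R^{J\setminus S}$. At least $|J\setminus S|=|S\setminus J|$ basic columns therefore have support $J$. Consequently

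$$\sum_{J\in\mathcal J}|S\setminus J|\le a\le r.$$

We claim that there are $j\in S$ and a nonzero $w\in\mathbb R^{S\setminus\{j\}}$ orthogonal to every $v_l$ with $j\notin S_l$.

If the sets $S\setminus J$ miss some $j$, any nonzero $w$ works. Otherwise they partition $S$, and $a=r$, $d=r-1$. If one part contains distinct $i,j$, take $w=e_i$. If all $r$ parts are singletons, note that there are $r+d=2r-1$ nonbasic inside columns. Some $J\in\mathcal J$ is then the support of only one of them. Take $\{j\}=S\setminus J$, and choose $w$ orthogonal to that single $v_l$, using $r-1\ge2$. This proves the claim.

Define $A=e_jw^\top-\operatorname{diag}(w)$ on $\mathbb R^S$, and $A=0$ on the basic columns. Then $Ax_l=Av_l\in\mathbb H_{S_l}$ for every nonbasic inside column. So $A\in\mathcal A$, although it does not vanish on $\mathbb R^S$. This is the required contradiction. ∎

### A.3 From flexes to statistical lower bounds

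On the shell, ray distances are comparable to distances between the corresponding vectors $z$. Distinct atoms of one dictionary are at distance of order $s$. Also, $\|Dy\|\le Cs\|y\|$ for $y\perp\mathbf 1$.

If $\mathbf 1^\top y=1$, then

$$\|Dy\|^2=1-\tfrac12\sum_{i,j}y_iy_j\|d_i-d_j\|^2.$$

The sum vanishes at each $e_j$. For bounded $y$ with $\mathbf 1^\top y=1$, it follows that

$$\big|\|Dy\|-1\big|\le Cs^2\|y-e_j\|\qquad\text{for every }j.\tag{7}$$

**Lemma A.2.** *Always $\mathcal R\ge c\rho_2$. Suppose $X$ has a moving $\mathfrak g_\ell$-flex $A$, and that either $X$ is generic or $AX=0$. Then*

$$\mathcal R\ge c\{s\wedge(\sqrt N\,s^{3-\ell})^{-1}\}.$$

*Proof.* We first find a curve $B_h=I+hA+O(h^2)$ in $\mathcal G_\ell$ such that $B_hX$ has the pattern of $X$. If $AX=0$, take $B_h=e^{hA}$.

Otherwise consider the map $(B,X')\mapsto B^{-1}X'$, with $B\in\mathcal G_\ell$ and $X'$ vanishing off the pattern. Its rank does not depend on $B$. At $B=I$, the minors of its differential are polynomials in $X'$ with rational coefficients. The rank is thus maximal at $(I,X)$ and constant nearby. By the constant-rank theorem, the fibre through $(I,X)$ is a manifold with tangent vector $(A,AX)$. This gives the curve.

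Let $\Lambda_h$ be the positive diagonal matrix that normalizes the columns of $DB_h^{-1}$. Set

$$D_h=DB_h^{-1}\Lambda_h,\qquad X_h=\Lambda_h^{-1}B_hX.$$

Then $D_hX_h=DX$, so the test law is unchanged. By (7), $\Lambda_h=I+O(s^2|h|)$ and $Z_h=ZB_h^{-1}+O(s^3|h|)$. The pair is admissible for $|h|$ below a constant.

The first power sum changes by $O(s^3|h|)$, because $B_h\mathbf 1=\mathbf 1$. The second changes by $O(s^2|h|)$, and by $O(s^4|h|)$ if $B_h$ is orthogonal. The third changes by $O(s^3|h|)$. Hence

$$\delta(D,D_h)\le Cs^{4-\ell}|h|.$$

Choose $i\in S$ with $Ae_i\ne0$. The vector $y=B_h^{-1}e_i-e_i$ is orthogonal to $\mathbf 1$ and has norm of order $|h|$. By (7), $z_i$ moves by $Zy+O(s^3\|y\|)$, which has norm at least $cs|h|$. All atoms move by $O(s|h|)$. Their separation therefore makes the distance between the two targets at least $cs|h|$ for small $h$.

Take $h=c'\min\{1,(\sqrt Ns^{4-\ell})^{-1}\}$ with $c'$ small. Lemma 4.1 and Pinsker's inequality give total variation distance $\mathrm{TV}<1-3\alpha$. Under the true law, an honest set contains both targets with probability at least $1-2\alpha-\mathrm{TV}>\alpha$. This proves the second assertion.

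For the first, take any $A\in\mathfrak g_1$ that does not vanish on $\mathbb R^S$. Form $D_h$ from $e^{hA}$ and keep $X$ fixed. The joint divergence is at most $C(Ns^6+Ts^2)h^2$. The same argument gives $\mathcal R\ge c\rho_2$. ∎

### A.4 What a retained candidate must satisfy

For a constant $K$ depending only on the shell, let

$$\mathcal B=\{B:\ \mathbf 1^\top B=\mathbf 1^\top,\ \|B\|\le K,\ \|B^{-1}\|\le K\}.$$

**Lemma A.3.** *Let $D'$ lie in the shell and $X'\in\mathcal X$, with $\|DX-D'X'\|\le2\tau$. Label $D'$ as in Lemma 4.1(3) and put $\delta=\delta(D,D')$. Then $D'=DB^{-1}\Lambda$, where $B\in\mathcal B$ and $\Lambda$ is diagonal with entries in $[1/2,2]$. There is $Q\in\mathcal G_1$ such that*

$$\|X'-X\|\le C(\delta/s^3+\tau/s),\tag{8}$$

$$\|BX-\Lambda X'\|\le C\tau/s,\tag{9}$$

$$\|B-Q\|+\|QX-X'\|\le C(\delta/s^2+\tau/s),\tag{10}$$

$$d_{\rm pr}([d_j],[d'_j])\le Cs\|Be_j-e_j\|.\tag{11}$$

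*Further relabelling of $D'$ permutes the rows of $B,Q,X'$ and preserves (9)–(11).*

*Proof.* Put $H_0=D^{-1}D'$. Lemma 4.1 and $\|D-D'\|\le Cs$ show that $H_0$ and its inverse are bounded, and that $\|H_0-I\|\le C\delta/s^3$. Also $\|X-H_0X'\|\le C\tau/s$, which gives (8).

Both $u^\top D$ and $u^\top D'$ equal $\mathbf 1^\top+O(s^2)$. Hence $\Lambda=\operatorname{diag}(\mathbf 1^\top H_0)=I+O(s^2)$. Set $H=H_0\Lambda^{-1}$ and $B=H^{-1}$. Then $B\in\mathcal B$, and (9) follows. The ray $[d'_j]$ contains $DHe_j$, and $He_j-e_j\perp\mathbf 1$. This gives (11).

Since $\|H-I\|\le C\delta/s^3$ and $\Lambda_{jj}^{-1}=\|DHe_j\|$, (7) yields $\|\Lambda-I\|\le C\delta/s$. Thus $Z'=ZH+O(\delta)$. Comparing first and second power sums gives

$$\|Z(H\mathbf 1-\mathbf 1)\|+\|Z(HH^\top-I)Z^\top\|\le C\delta.$$

Let $\Pi$ project onto $\mathbf 1^\perp$. By (1), the first term gives $\|H\mathbf 1-\mathbf 1\|\le C\delta/s$. Therefore

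$$H=(I-\Pi)+H_1+O(\delta/s),\qquad H_1=\Pi H\Pi.$$

The second term now gives $\|H_1H_1^\top-\Pi\|\le C\delta/s^2$. Replacing $H_1$ by its orthogonal polar factor on $\mathbf 1^\perp$ produces $Q^\top\in\mathcal G_1$ within $C\delta/s^2$ of $H$. Together with (9) and the bound on $\Lambda-I$, this proves (10). ∎

### A.5 A design with $M_1(r)$ signals

**Lemma A.4.** *There are a pattern with $M_1(r)$ columns and a nonempty open set $\mathcal U_1$ of interior arrays with that pattern for which the following holds. Let $X$ have this pattern, let $Q\in\mathcal G_1$ and $X'\in\mathcal X$, and put $\varepsilon=\|QX-X'\|$. Suppose either*

*(a) $X$ is generic and $X'$ is sufficiently close to $X$; or*

*(b) $X\in\mathcal U_1$ and $\varepsilon$ is sufficiently small.*

*Then, after relabelling, $X'$ has the pattern of $X$ and $\max_{i\in S}\|Qe_i-e_i\|\le C\varepsilon$.*

*Proof.* **Step 1: the pattern.** Each column will also receive a *tag*, which is one atom of its support.

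For $r\ne5$, put $a=\max(\lfloor r/3\rfloor-1,0)$ and $b=r-2a-2$. Take disjoint sets of atoms

$$W=\mathbb Z_{2a+1}\cup\{*\},\qquad |L|=b,\qquad |P|=a,\qquad |R|=r-1.$$

Put $S=W\cup L$ and $F=S\cup P$. Use the following columns. In type II, $k$ runs from $1$ to $a+b$, and atom labels are read in $\mathbb Z_{2a+1}$.

| Type | Number | Support | Tag |
|---|---|---|---|
| I | $2a+2$ | $S$ | each atom of $W$ once |
| II | $a+b$ | $F\setminus\{k+1,\dots,k+a\}$ | $k$ |
| III | $b$ | $\{j\}\cup R$, for $j\in L$ | $j$ |

There are $2r-a-2=M_1(r)$ columns. If $a\ge1$, then $a+b\ge2a+1$, so every residue occurs as a type II tag.

For $r=5$, take $W=\mathbb Z_5$, $|L|=1$, $P=\varnothing$, $|R|=4$ and $F=W\cup L$. The five type I columns have supports $F\setminus\{k+1\}$ and tags $k\in\mathbb Z_5$. One type II column has support $F\setminus\{3\}$ and tag $1$. Type III is as above, giving seven columns in total.

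In both cases the target column has type I, so $S\subseteq W\cup L$.

**Step 2: regularity.** Write $X_W$ for the rows of $X$ indexed by $W$. Consider three conditions.

- **(R1)** The type I and II columns form a basis of $\mathbb R^F$.
- **(R2)** The type I columns of $X_W$ form a basis of $\mathbb R^W$.
- **(R3)** No nonzero skew-symmetric $A$ on $\mathbb R^W$ has $A\mathbf 1=0$ and $AX_W$ vanishing wherever $X_W$ vanishes.

Condition (R1) holds generically: match type I to $W$ by tags, and type II to $L\cup P$.

For the other two, let $j_k$ be the tag of column $k$. Choose algebraically independent $t_k\in(0,\beta_+/\beta_--1)$ and define $X^0\in\mathcal X$ by

$$x_k^0=\beta_-(\mathbf 1_{S_k}+t_ke_{j_k}).$$

At $X^0$, the determinant in (R2) is a polynomial in the $t_k$ containing their product over type I. It is therefore nonzero.

For (R3), divide the equations from column $k$ by $\beta_-t_k$. They become polynomial in $1/t_k$ with rational coefficients. On setting every $1/t_k=0$, the equations of types I and II read

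$$A_{i,j_k}=0\qquad(i\in W\setminus S_k).$$

For $r\ne5$, these cover every pair in $\mathbb Z_{2a+1}$. The condition $A\mathbf 1=0$ then removes the entries involving $*$. For $r=5$, the uncovered pairs form the path $3,0,2,4,1$. The condition $A\mathbf 1=0$ removes its edges successively from one end.

Some maximal minor of the system is thus a nonzero polynomial. Hence (R2) and (R3) hold at $X^0$, and consequently at every generic array.

**Step 3: a local inverse.** Put $\Gamma(U)=(U^\top U,\mathbf 1^\top U)$. Under (R2) and (R3), the restriction of $\Gamma$ to arrays with the zeros of $X_W$ is an immersion at $U=X_W$.

Indeed, let $\dot U$ lie in the kernel of its differential. Since $U$ has full row rank, the equation $\dot U^\top U+U^\top\dot U=0$ shows that $\dot U$ annihilates $\ker U$. Thus $\dot U=AU$ with $A$ skew-symmetric. The equation $\mathbf 1^\top\dot U=0$ gives $A\mathbf 1=0$, and (R3) gives $A=0$.

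It follows that $\Gamma$ has a Lipschitz inverse on a neighbourhood of $X_W$.

**Step 4: the local estimate.** Suppose $X$ satisfies (R1) and (R2), $X'$ has the same pattern, and $X_W,X'_W$ lie in one such neighbourhood. We use the fact that the two off-diagonal blocks of an orthogonal matrix have equal Frobenius norms.

By (R1), $Q_{F^c,F}=O(\varepsilon)$, and hence $Q_{F,F^c}=O(\varepsilon)$. For $j\in L$, the corresponding type III column then gives $Q_{ij}=O(\varepsilon)$ for $i\in F\setminus\{j\}$. Column sums of $Q$ equal one, so

$$Qe_j=e_j+O(\varepsilon),\qquad Q^\top e_j=e_j+O(\varepsilon)\qquad(j\in L).$$

The type I columns vanish on $P$, so (R2) gives $Q_{P,W}=O(\varepsilon)$. Thus $Q_{W^c,W}$ and $Q_{W,W^c}$ are $O(\varepsilon)$.

It follows that $X'_W=Q_{W,W}X_W+O(\varepsilon)$ and $\Gamma(X'_W)=\Gamma(X_W)+O(\varepsilon)$. Step 3 yields $X'_W=X_W+O(\varepsilon)$, and (R2) yields $Q_{W,W}=I+O(\varepsilon)$. This proves the estimate, and hence case (a).

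**Step 5: excluding distant alternatives.** We claim that if $X'\in\mathcal X$ and $\Gamma(X')=\Gamma(X^0)$, then $X'$ is a row permutation of $X^0$.

Write $x'_k=\beta_-(\mathbf 1_{S'_k}+y_k)$, where $y_k\ge0$ is supported in $S'_k$. Equality of column sums and norms gives $\|y_k\|_1=\|y_k\|_2=t_k$. Therefore $y_k=t_ke_{j'_k}$ for some $j'_k\in S'_k$. For $k\ne l$,

$$\beta_-^{-2}\langle x_k^0,x_l^0\rangle=|S_k\cap S_l|+t_k\mathbb 1\{j_k\in S_l\}+t_l\mathbb 1\{j_l\in S_k\}+t_kt_l\mathbb 1\{j_k=j_l\}.$$

By algebraic independence, all four integer coefficients agree with their primed counterparts. We may therefore relabel so that $j'_k=j_k$ for all $k$. Then $S'_k$ agrees with $S_k$ on the tag set $W\cup L$.

The untagged parts also have the same sizes and pairwise intersection sizes in both arrays. In $X^0$ each untagged part is $\varnothing$, $P$ or $R$, so any two are equal or disjoint. Their intersection sizes determine them up to relabelling. This proves the claim.

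Choose a neighbourhood $\mathcal N$ of $X^0$, within its pattern, on which (R2) and the inverse bound of Step 3 hold. By compactness of $\mathcal X$, there is $\eta>0$ such that $\|\Gamma(X')-\Gamma(X^0)\|<2\eta$ places a row permutation of $X'$ in $\mathcal N$.

Let $\mathcal U_1$ consist of the interior arrays in $\mathcal N$ satisfying (R1) and $\|\Gamma(X)-\Gamma(X^0)\|<\eta$. This set is open and nonempty. Since $\Gamma(QX)=\Gamma(X)$, a sufficiently small $\varepsilon$ places $X'$ in $\mathcal N$ after relabelling. Step 4 proves case (b). ∎

### A.6 Designs that need no training

Let $\mathcal X^+$ be defined like $\mathcal X$, with coefficient interval $[\beta_-/2,2\beta_+]$.

**Lemma A.5.** *There are a pattern with $M_2(r)$ columns and a nonempty open set $\mathcal U_2$ of interior arrays with that pattern for which the following holds. Let $X$ have this pattern, let $B\in\mathcal B$ and $X''\in\mathcal X^+$, and put $\varepsilon=\|BX-X''\|$. Suppose either*

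*(a) $X$ is generic and $X''$ has the same pattern; or*

*(b) $X\in\mathcal U_2$ and $\varepsilon$ is sufficiently small.*

*Then, after relabelling, $X''$ has the pattern of $X$ and $\max_{i\in S}\|Be_i-e_i\|\le C\varepsilon$.*

*There is also a pattern with $4r$ columns for which this conclusion holds for every generic $X$ and all sufficiently small $\varepsilon$.*

*Proof.* Consider two properties of $X$.

- **(S1)** For every $j\in[q]$ and $i\in S\setminus\{j\}$, the span of the columns avoiding $j$ contains $e_i$.
- **(S2)** If $B\in\mathcal B$ and $BX\in\mathcal X^+$, then $BX$ has the pattern of $X$ up to relabelling.

If the patterns agree, row $j$ of $B$ is $O(\varepsilon)$ on the columns avoiding $j$. Property (S1) then gives $B_{ji}=O(\varepsilon)$ for $i\in S\setminus\{j\}$. Unit column sums complete the estimate.

Property (S2) and compactness of $\mathcal B\times\mathcal X^+$ force the patterns to agree up to relabelling when $\varepsilon$ is small. It remains to verify the two properties.

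**The design with $M_2(r)$ columns.** For $r\ge3$, choose $P$ disjoint from $S$ with $|P|=r-1$. Take $r$ columns with support $S$. For each $i\in S$, take a pair of columns with support $P\cup\{i\}$.

Generically the first $r$ columns span $\mathbb R^S$. For $j\in S$, the $2r-2$ paired columns avoiding $j$ generically span $\mathbb R^{(S\cup P)\setminus\{j\}}$: match one column of each pair to its atom in $S$, and the other into $P$. This proves (S1).

For $r=2$, take one column on $S=\{1,2\}$, a pair on $\{1,3\}$ and a pair on $\{2,4\}$. Generically each pair spans its coordinate plane. Together with the first column, this gives (S1).

Fix $\beta\in(\beta_-,\beta_+)$. Let $\mathcal U_2$ be the interior arrays that have these spanning properties and satisfy

$$\|x_k-\beta\mathbf 1_{S_k}\|<\beta_-/(4K)\qquad\text{for all }k.$$

Suppose $X\in\mathcal U_2$ and $BX\in\mathcal X^+$. On two columns with equal supports, any row of $B$ takes values differing by less than $\beta_-/2$. It therefore vanishes on both or on neither. Equal supports thus remain equal.

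For $r\ge3$, this gives $B\mathbb R^S=\mathbb R^{S'}$ for some $r$-set $S'$. Rows outside $S'$ see only the $P$-parts of the paired columns. These parts differ by less than $\beta_-/(2K)$, so the images of all paired columns have one common support $P'$ outside $S'$.

Those images span $B\mathbb R^{S\cup P}$, which has dimension $2r-1$ and contains $\mathbb R^{S'}$. Hence $|P'|\ge r-1$, and each pair uses at most one atom of $S'$. Every atom of $S'$ must be used. The $r$ pairs therefore correspond bijectively to $S'$, and $|P'|=r-1$. This proves (S2).

For $r=2$, the two pairs map onto coordinate planes, whose supports are disjoint because $B$ is invertible. The vector $Bx_1$ has a nonzero component in each plane and only two nonzero entries. It uses one atom from each, proving (S2).

**The design with $4r$ columns.** On $2r$ atoms indexed by $\mathbb Z_{2r}$, use each cyclic interval of length $r$ twice. Let $X$ be generic, and let $w\in\mathbb R^{\mathbb Z_{2r}}$ have nonempty support $J$.

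At least $2\min(2r,|J|+r-1)$ columns meet $J$. At most $|J|-1$ of them are orthogonal to $w$. Otherwise their restrictions to $J$ would contain a circuit, and (4) would force a coordinate of $w$ in $J$ to vanish.

Thus $w^\top X$ has exactly $2r$ nonzero entries when $|J|=1$, and at least $2r+1$ otherwise.

If $BX\in\mathcal X^+$, it has $(2r)^2$ nonzero entries. Some $2r$ rows of $B$ have independent restrictions to $\mathbb Z_{2r}$. The count forces these restrictions to be multiples of distinct coordinate vectors, and all other restrictions to vanish. This proves (S2).

The same count shows that $X$ spans $\mathbb R^{\mathbb Z_{2r}}$, which gives (S1) for $j\notin\mathbb Z_{2r}$. For $j\in\mathbb Z_{2r}$, suppose a nonzero $w$ supported in $\mathbb Z_{2r}\setminus\{j\}$ annihilates the $2r$ columns avoiding $j$. The count forces $w$ to be a multiple of some $e_i$. This is impossible, because those columns cover every $i\ne j$. So (S1) holds for these $j$ as well. ∎

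### A.7 Completion of the proofs

*Proof of Theorem 6.2.* The lower bounds follow from Theorem 6.1, Lemma A.2 and

$$\rho_1\le\{s\wedge(\sqrt N\,s)^{-1}\}+\rho_2.$$

For the upper bounds, work on $\mathcal E$ and take any retained pair $(D',X')$. Lemma A.3 applies with $\delta\le CN^{-1/2}$ and $\tau\le CT^{-1/2}$. It suffices to bound the distance $\Delta$ between its target and the true target. We always have $\Delta\le Cs$.

If $Ns^6$ and $Ts^2$ exceed sufficiently large constants, (8) makes $X'$ as close to $X$ as required. In particular, their patterns agree. Lemma 4.1(3) then gives $\Delta\le C\delta/s^2$. If $Ns^6$ is below that constant, then $\rho_0\asymp s$. In either case $\Delta\le C\rho_0$.

For the improved bounds, use the designs above as the first columns and append arbitrary supports if $M$ is larger. Only the design columns enter the argument.

For $\ell=1$, Lemma A.4, (10) and (11) give

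$$\Delta\le C(\delta/s+\tau).$$

When $Ns^6$ is large and $X$ is generic, (8) supplies hypothesis (a). When $X\in\mathcal U_1$, either hypothesis (b) holds or $\varepsilon$ exceeds a constant. In the latter case $\Delta\le Cs\le C's\varepsilon$, and (10) gives the same bound.

For $\ell=2$, and for the $4r$ design, apply Lemma A.5 to $X''=\Lambda X'$ in the same way. Equations (9) and (11) give $\Delta\le C\tau$.

Combining these bounds with $\Delta\le C\rho_0$ proves the theorem. Corollary 6.3 follows on dividing the rates by $s$, since nonempty open sets contain generic arrays. ∎

*Proof of Proposition 6.4.* The upper bound $C\rho_0$ just proved holds for every array and does not use $q>3r$. For the lower bound, it suffices to show that $S\not\subseteq F$, with $F$ as in Section A.1. Then (5) and Lemma A.2 apply.

In (i), $S\subseteq F$ would put both $\mathbb R^S$ and $\mathbf 1$ in $V$. This contradicts $\dim V\le M+1\le r$.

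In (ii), Lemma A.1 shows that $S\subseteq F$ requires some $n$ atoms to contain $n$ of the supports, with $r\le n\le M$. The probability of this is at most

$$\sum_{n=r}^M\binom qn\binom Mn\left(\frac nq\right)^{rn}\le\sum_{n=r}^M\left\{e^2\frac Mq\left(\frac nq\right)^{r-2}\right\}^n.$$

Each term tends to zero and is bounded by $(e^2/9)^n$. The sum therefore tends to zero. ∎
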